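# Nonlinear Causal Effect Identification in Non-Gaussian Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent variable LiNGAM model identifies causal effects without instruments, provided that every effect is linear. We replace the mechanisms among the observed variables by unknown nonlinear functions, and keep an arbitrary finite number of independent confounders that act linearly. We prove that this creates no new ambiguity: the residuals of two observationally equivalent models differ by a constant matrix. Given a causal order, this holds for analytic mechanisms, almost all confounder loadings, and a class of noise laws containing the uniform, exponential, Laplace, logistic, Student and Gaussian mixture laws. Without a causal order, it holds for piecewise smooth noise. For Lipschitz mechanisms and topologically generic noise, it holds against competitors with any graph and any noise laws. We deduce complete graphical criteria for nonparametric direct and total effects. A counterexample shows that non-Gaussianity alone does not suffice.

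## 1. Introduction

Many questions about an intervention concern the shape of a response, such as whether a drug saturates or a policy has a threshold. Hidden confounding distorts this shape, and the usual remedies require instruments or proxies rich enough to determine a whole function.

Non-Gaussianity offers another route. Shimizu et al. (2006) showed that it identifies linear acyclic models (LiNGAM), and Hoyer et al. (2008) introduced the version with latent variables (lvLiNGAM). Building on Salehkaleybar et al. (2020), Tramontano et al. (2024a) gave graphical criteria for the identifiability of individual effects in lvLiNGAM. They listed the nonlinear case as a direction for future work.

The difficulty is already present with one treatment and one outcome:

$$T=\sum_{l=1}^q a_{Tl}L_l+N_T,\qquad Y=f(T)+\sum_{l=1}^q a_{Yl}L_l+N_Y. \tag{1}$$

If $f$ is linear, the data are a linear mixture of independent sources, and overcomplete independent component analysis (ICA) leaves $q+1$ possible slopes. If $f$ is unknown, there is no mixing matrix to recover, and the confounding bias is itself an unknown function of $T$. We show that there are nevertheless exactly $q+1$ possible curves, and we prove the analogous statement for every graph.

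### 1.1. Contribution

- We prove three theorems that reduce the nonparametric identification problem to the identification of one matrix (Section 3.1). None requires moments, instruments or a Gaussian noise component.
- We give an lvLiNGAM distribution that is also generated by a nonlinear mechanism, so some condition beyond non-Gaussianity is necessary (Example 3.4).
- We list all observationally equivalent mechanisms. This yields necessary and sufficient graphical criteria, checkable in polynomial time, with and without knowledge of the graph (Sections 3.2–3.4).

## 2. Problem Definition

### 2.1. Notation

Let $\mathcal G$ be a directed acyclic graph with observed nodes $\mathcal O=\{1,\dots,p\}$ and latent nodes $\mathcal L$. Each latent node has no parents and at least two children. We write $\operatorname{pa}(k)$ for the parents of $k$, latent ones included, and $\operatorname{ch}(k)$ for its children. The set $\operatorname{de}_o(k)$ consists of the observed descendants of $k$, including $k$ if it is observed. The standard basis vectors are $e_j$.

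### 2.2. Model

Let $(S_k)_{k\in\mathcal O\cup\mathcal L}$ be independent, nondegenerate, non-Gaussian *sources*. The observed vector satisfies

$$V_i=f_i(V_{\operatorname{pa}(i)\cap\mathcal O})+\sum_{l\in\operatorname{pa}(i)\cap\mathcal L}a_{il}S_l+S_i,\qquad i\in\mathcal O. \tag{2}$$

Each *mechanism* $f_i$ depends on all its arguments, and may contain interactions. We normalize $f_i(0)=0$. Linear mechanisms give lvLiNGAM.

Let $\mathbf A=(a_{il})$ be the matrix of *loadings*, and let $a_k$ be the columns of $[\mathbf I,\mathbf A]$. In terms of the *residual map* $\Psi(v)=v-f(v)$, the model is

$$\varepsilon:=\Psi(V)=\sum_k a_kS_k .$$

By acyclicity, $\Psi$ is a volume-preserving bijection. If the mechanisms are real analytic, or Lipschitz, then so are $\Psi$ and $\Psi^{-1}$.

**Definition 2.1.** A law with characteristic function $\varphi$ is *regular* if

$$\varphi(\omega)=e^{-\kappa\omega^2-\lambda\omega}\,\omega^{-\beta}\,\big(P(\omega)+o(1)\big),\qquad \omega\to+\infty .$$

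Here $P(\omega)=\sum_j c_je^{\mathrm i\mu_j\omega}$ is a nonzero trigonometric polynomial with real frequencies. The real constants $\kappa,\lambda,\beta$ are of one of three types:

- *Gaussian type:* $\kappa>0$.
- *Exponential type:* $\kappa=0$ and $\lambda>0$.
- *Polynomial type:* $\kappa=\lambda=0$ and $\beta>1/2$.

A law is *piecewise smooth* if it is regular of polynomial type and its density is smooth outside a finite set, with all derivatives integrable outside every neighborhood of that set.

Finite Gaussian mixtures are of Gaussian type. The Student, Cauchy and logistic laws are of exponential type. The uniform, exponential and Laplace laws are piecewise smooth, as are gamma and beta laws with shape parameters above $1/2$. Regularity is preserved by invertible affine maps and independent sums. Different sources may have different types.

**Definition 2.2.** Vectors $(b_k)$ indexed by regular sources have a *tie* if, for some choice of signs,

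$$\sum_{k\in J}\pm\lambda_kb_k\in\operatorname{span}\{b_i:i\in I\}.$$

Here $I$ is any set of sources, and $J$ is a nonempty set of sources of exponential type whose vectors lie outside this span. The matrix $\mathbf A$ is *tie-free* if there is no tie among the columns of any row submatrix of $[\mathbf I,\mathbf A]$.

For fixed noise laws, almost every $\mathbf A$ is tie-free (Lemma A.2). If no source is of exponential type, every $\mathbf A$ is.

### 2.3. Identifiability

The *direct effect* of $j$ on $i$ is the function $(v,x)\mapsto f_i(v+xe_j)-f_i(v)$. The *total effect* is the family of laws of $V_i$ under $\operatorname{do}(V_j=x)$, $x\in\mathbb R$. This intervention produces the vector

$$\Psi^{-1}\big(\Psi(V)+(x-V_j)e_j\big). \tag{3}$$

A *competitor* is a second model of the form (2) that gives $V$ the same law. Its ingredients carry a tilde. We consider two settings.

- **Known graph.** Competitors may use only the nodes and edges of $\mathcal G$.
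- **Unknown graph.** Competitors may have any graph and any number of latent nodes. Both models must be *faithful*: for each $i\in\operatorname{de}_o(k)$, the variable $V_i$, as a function of the sources, depends on $S_k$. For linear models this is the assumption of Salehkaleybar et al. (2020).

An effect is *generically identifiable* in a model class if, for all mechanisms and noise laws in the class and Lebesgue-almost every admissible $\mathbf A$, all competitors agree on it.

## 3. Main Results on Causal Effect Identification

Proofs are in Appendix B.

### 3.1. Reduction to a Linear Ambiguity

The three theorems of this section do not use faithfulness.

**Theorem 3.1 (Regular noise).** *Suppose that a model and a competitor have real analytic mechanisms, regular noise laws and a common causal order. If $\mathbf A$ is tie-free, then*

$$\tilde\Psi=\mathbf M\Psi\quad\text{for an invertible matrix }\mathbf M. \tag{4}$$

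The competitor's loadings and number of confounders are unrestricted, as is the growth of the mechanisms. For piecewise smooth noise, the common order can be dropped.

**Theorem 3.2 (Unknown order).** *If a model and a competitor have real analytic mechanisms and piecewise smooth noise laws, then (4) holds, whatever their graphs and loadings.*

The next theorem places no restriction on the competitor's noise. Recall that a set is *residual* if it contains a countable intersection of dense open sets.

**Theorem 3.3 (Generic noise).** *Fix $\mathcal O$ and $\mathcal L$, and give the tuples of source densities the $L^1$ metric. There is a residual set of tuples with the following property. For all graphs, loadings and Lipschitz mechanisms, (4) holds for every competitor with Lipschitz mechanisms. The competitor may have any graph, any number of latent nodes and any noise laws.*

Typical densities in the $L^1$ sense are very irregular, so Theorem 3.3 does not replace the two explicit results. Its exceptional set cannot be removed.

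**Example 3.4 (Non-Gaussianity is not enough).** Let $U$ be uniform on $(0,1)$, and let $G,G'$ be gamma variables of shape 2, all independent. Then $GU$ and $G(1-U)$ are independent exponential variables (see Lukacs, 1955), and likewise for $G'$. Define

$$
\begin{aligned}
T&=\log(GU)-\log(G(1-U))=\log(G'U)-\log(G'(1-U)),\\
Y&=T+\log(GU)+2\log G'=\log(1+e^T)+2\log(G'U)+\log G .
\end{aligned}
$$

The first expressions form an lvLiNGAM with confounder $\log(GU)$ and $f(x)=x$. The second form a model on the same graph with confounder $\log(G'U)$ and, up to a constant, $\tilde f(x)=\log(1+e^x)$. In each model the three sources are independent and non-Gaussian. They fail to be regular because the phases of their characteristic functions grow like $\omega\log\omega$.

### 3.2. Identification with a Known or an Unknown Graph

With a known graph, we work in the model class of any of Theorems 3.1–3.3. With an unknown graph, we work in that of Theorem 3.2 or 3.3.

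Call a pair $(j,l)\in\mathcal O\times\mathcal L$ *exchangeable* if it satisfies the condition for the setting at hand:

$$
\begin{aligned}
\text{unknown graph:}\quad&\operatorname{de}_o(j)=\operatorname{de}_o(l);\\
\text{known graph:}\quad&j\in\operatorname{ch}(l),\ \text{ and }\ \operatorname{pa}(j)\cup\{j\}\subseteq\operatorname{pa}(i)\ \text{ for all }i\in\operatorname{ch}(l)\setminus\{j\}.
\end{aligned}
$$

In either case $j$ is the first child of $l$ in every causal order.

A *selection* $\pi$ assigns to each $j\in\mathcal O$ either $j$ itself or a latent node exchangeable with $j$. Let $\mathbf R_\pi$ be the unit triangular matrix whose $j$th column is $a_{\pi(j)}$, scaled to have $j$th entry one.

**Theorem 3.5 (Equivalent models).** *Fix the mechanisms and noise laws. For almost every admissible $\mathbf A$, the residual maps of the competitors are exactly the maps $\mathbf R_\pi^{-1}\Psi$, where $\pi$ is a selection.*

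There are thus $\prod_j(1+n_j)$ compatible systems of mechanisms, where $n_j$ counts the latent nodes exchangeable with $j$.

Define the *exchange graph* on $\mathcal O$ by drawing $j\Rightarrow i$ whenever $(j,l)$ is exchangeable and $i\in\operatorname{ch}(l)\setminus\{j\}$ for some $l$. Let $i\ne j$ be observed.

**Theorem 3.6 (Total causal effect).** *The total effect of $j$ on $i$ is generically identifiable if and only if there is no edge $j\Rightarrow k$ with $i\in\operatorname{de}_o(k)$.*

**Theorem 3.7 (Direct causal effect).** *The direct effect of $j$ on $i$ is generically identifiable if and only if the exchange graph has no directed path of positive length from $\operatorname{ch}(j)\cup\{j\}$ to $i$.*

When the condition of Theorem 3.6 holds, the proof also identifies the counterfactual value of $V_i$ for each individual unit.

**Remark 3.8.** These results are nonparametric versions of Theorems 3.3, 3.4, 3.8 and 3.9 of Tramontano et al. (2024a), with the exchanged node omitted from $\operatorname{ch}(l)$. One further change is needed, even for linear models: with an unknown graph, exchanges compose. Take $1\to2\to3\to4$, with one confounder of $\{2,3\}$ and one of $\{3,4\}$. Performing both exchanges creates a direct effect of 1 on 4, although neither does so alone. This is why Theorem 3.7 uses paths.

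### 3.3. Examples

1. **No auxiliary variables.** In (1), every pair $(T,l)$ is exchangeable. The compatible mechanisms are $f(x)$ and the $q$ functions $f(x)+(a_{Yl}/a_{Tl})x$. In particular, the observational law determines whether the effect is linear, convex or concave.

2. **One proxy.** Suppose every confounder of $T$ and $Y$ also has a child $W$ that precedes $T$. Edges $W\to T$ and $W\to Y$ are allowed. No exchange edge leaves $T$. One scalar proxy therefore identifies the entire dose–response curve, for any number of confounders and without knowledge of the graph.

3. **Underspecified instruments.** Let one unconfounded instrument $I$ point to treatments $T_1,\dots,T_n$, which point to $Y$. Latent nodes may confound the treatments and $Y$ in any pattern. Since $I\in\operatorname{pa}(T_k)\setminus\operatorname{pa}(Y)$, no exchange edge enters $Y$ when the graph is known. The whole response surface $f_Y(t_1,\dots,t_n)$ is identifiable.

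### 3.4. Certifying Identifiability

Only the first child of a latent node can be exchangeable with it. The exchange graph is built by comparing parent or descendant sets, and each criterion is then a reachability query. The total cost is $O((p+|\mathcal L|)^3)$.

## 4. Related Work

The closest work is Tramontano et al. (2024a). The exchange of a latent source with the noise of an observed variable comes from the linear theory (Hoyer et al., 2008; Salehkaleybar et al., 2020; Schkoda et al., 2024). Lewbel et al. (2024) study the linear two-equation system in econometrics. Later extensions allow nonlinear confounding (Tramontano et al., 2024b), or cycles and arbitrary latent structure (Dai et al., 2026). All of these keep the causal effects linear.

Nonlinear additive noise models were first studied without confounding (Hoyer et al., 2009). With hidden variables, Maeda and Shimizu (2021) leave confounded pairs unresolved, and Ashman et al. (2023) exclude pairs that are both adjacent and confounded. Li et al. (2024) allow such pairs, with jointly Gaussian errors and a sublinear growth condition. Kivva et al. (2022) prove affine identifiability for piecewise affine maps of Gaussian mixtures. Ni (2026) surveys the area. Schennach and Hu (2013) identify a nonparametric errors-in-variables regression without side information. Exceptional laws related to Example 3.4 appear there and in Zhang and Hyvärinen (2009).

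Our proofs borrow several ideas. Definition 2.1 refines the ordinary smooth and supersmooth classes of deconvolution (Fan, 1991). The oscillating test functions used for Theorem 3.1 come from semiclassical analysis (Gérard, 1991). Density singularities serve as landmarks for nonlinear ICA in Barin-Pacela et al. (2024). The category argument for Theorem 3.3 is in the spirit of Parthasarathy et al. (1962).

## 5. Conclusions

Under the noise conditions above, the identification theory of lvLiNGAM extends to nonparametric causal effects. Three questions remain open.

***Exceptional laws.*** We do not classify the noise laws for which (4) fails.

***Unknown order with smooth noise.*** Theorem 3.1 assumes a common causal order. We have not removed this assumption for laws such as Student's.

***Estimation.*** Our results concern the population distribution. The proof of Theorem 3.1 uses high frequencies, so we expect attainable rates to depend strongly on the noise type.

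## A. Notions on Linear Mixtures

A *linear mixture of $K$ sources* is the law of $x_0+\sum_{k\le K}c_kS_k$, with fixed vectors $x_0,c_k$ and independent real variables $S_k$.

**Lemma A.1** (Kagan et al., 1973, Ch. 10; Eriksson and Koivunen, 2004). *If a linear mixture has two representations with nondegenerate non-Gaussian sources, their nonzero coefficient vectors determine the same set of lines.*

The cited statements assume pairwise nonproportional vectors. Sources with proportional vectors can be merged, and remain non-Gaussian by Cramér's theorem.

**Lemma A.2.** *For fixed regular noise laws, almost every $\mathbf A$ is tie-free.*

*Proof.* Replace $\mathbf A$ by $\mathbf D^{-1}\mathbf A\mathbf D'$, with $\mathbf D,\mathbf D'$ positive diagonal. Up to a diagonal change of coordinates, this multiplies each column of $[\mathbf I,\mathbf A]$ by its own factor $\tau_k>0$. Each possible tie imposes a nontrivial linear equation on $\tau$. Hence, for every $\mathbf A$, almost every rescaling is tie-free. Each rescaling is a linear automorphism of the parameter space, so Fubini's theorem gives the claim. ∎

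**Lemma A.3.** *The linear mixtures of at most $K$ sources form a weakly closed set.*

*Proof.* Consider a convergent sequence of mixtures, written with unit vectors $c_k$ and sources of median zero. Given $\eta<1/2$, some ball of radius $r$ has probability at least $1-\eta$ throughout the sequence. The projection on $c_k$ is $S_k$ plus an independent variable. So $S_k$ gives probability at least $1-\eta$ to some closed interval of length $2r$, and this interval contains zero. Thus the sources are tight and the shifts $x_0$ are bounded. Pass to a subsequence along which all ingredients converge. ∎

## B. Proofs and Lemmas

### B.1. Proof of Theorem 3.1

**Proposition B.1.** *Let $(X,E)=\sum_k(b_k,\gamma_k)S_k\in\mathbb R^d\times\mathbb R$, with independent regular sources. Suppose the $b_k$ span $\mathbb R^d$ and have no tie. Let $g:\mathbb R^d\to\mathbb R$ be real analytic. If $(X,E+g(X))$ has the law of $\sum_k(\tilde b_k,\tilde\gamma_k)\tilde S_k$, with independent regular sources, then $g$ is affine.*

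To deduce the theorem, number the variables in the common order. We have $\tilde\Psi_1=\Psi_1$. Suppose $\tilde\Psi_{<i}$ is an invertible linear image of $\Psi_{<i}$, and put

$$X=\varepsilon_{<i},\qquad E=\varepsilon_i,\qquad g=(f_i-\tilde f_i)\circ\Psi_{<i}^{-1}.$$

Then $(X,E+g(X))$ is a linear image of $\tilde\varepsilon$. By the proposition and $g(0)=0$, the function $g$ is linear. Induction gives (4).

The idea behind the proposition is as follows. When the frequency $t$ dual to $E$ is large, the characteristic function of $(X,E)$ has a peak of bounded width in the remaining frequencies. A nonlinear $g$ spreads this peak over a range of order $t$, with a phase that no regular mixture can produce.

*Proof of Proposition B.1.* Write $\varphi_k=r_km_k$, where

$$r_k(\omega)=e^{-\kappa_k\omega^2-\lambda_k|\omega|}(1+|\omega|)^{-\beta_k}.$$

Then $m_k$ is bounded and continuous, and at each of $\pm\infty$ it differs by $o(1)$ from a nonzero trigonometric polynomial. Put $\ell_k(s,t)=b_k\cdot s+\gamma_kt$. For $t>0$, define

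$$F_t(s)=\prod_k\varphi_k(\ell_k(s,t)),\qquad R_t(s)=\prod_kr_k(\ell_k(s,t)).$$

Here and below, $k$ ranges over the sources with $b_k\ne0$. Both functions are in $L^2(\mathbb R^d)$. Norms are $L^2$ norms, and constants $c,C>0$ do not depend on $t$. We use the same notation with tildes for the second mixture. The $\tilde b_k$ span $\mathbb R^d$ because $X$ has a density.

**Step 1: $\|F_t\|\asymp\|R_t\|$.** This step applies to both mixtures.

Let $Q=\sum_k\kappa_k\ell_k^2$, and let $\Lambda$ be the affine space of minimizers of $Q(\cdot,1)$. Its direction space is $N=\{b_k:\kappa_k>0\}^\perp$. For $s_0\in t\Lambda$ we have $Q(s_0+y,t)=Q(s_0,t)+Q(y,0)$. Hence

$$R_t(s_0+y)=R_t(s_0)\,e^{-Q(y,0)+L(y)}, \tag{5}$$

where $L(0)=0$ and $L$ is Lipschitz, uniformly in $s_0$ and $t$. The form $Q(\cdot,0)$ is positive definite on $N^\perp$. It follows that

$$\|R_t\|^2\asymp\int_{t\Lambda}R_t^2,\qquad \int_{\operatorname{dist}(s,t\Lambda)>\eta t}R_t^2=o(\|R_t\|^2)\quad\text{for each }\eta>0. \tag{6}$$

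An integral over a single point means evaluation there.

For any sequences $s_n,t_n$, consider the functions

$$y\mapsto\prod_km_k(\ell_k(s_n+y,t_n)). \tag{7}$$

We claim that a subsequence converges locally uniformly to a nonzero function. Along a subsequence, the translates of each $m_k$ converge to a translate of $m_k$ or to a nonzero trigonometric polynomial. Take a ray orthogonal to no $b_k$. On this ray, the product of the limits differs by $o(1)$ from a product of nonzero trigonometric polynomials. Such a product does not tend to zero, which proves the claim.

The claim and (5) give the uniform bound

$$\int|F_t(s_0+y)|^2e^{-|y|^2}dy\ge cR_t(s_0)^2,\qquad s_0\in t\Lambda. \tag{8}$$

Integrating over $s_0$ and using (6) gives $\|F_t\|\ge c\|R_t\|$. The reverse bound holds because the $m_k$ are bounded.

**Step 2: the first mixture has a peak.** Let $H(\sigma)=\sum\lambda_k|\ell_k(\sigma,1)|$, summed over the sources of exponential type. Let $N_1$ be the orthogonal complement of all $b_k$ of Gaussian or exponential type.

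Take a minimizer $\sigma$ of $H$ on $\Lambda$. Let $I$ contain the sources of Gaussian type, and those of exponential type with $\ell_k(\sigma,1)=0$. Perturbing $\sigma$ orthogonally to $(b_i)_{i\in I}$ shows that a signed sum $\sum\pm\lambda_kb_k$ over the remaining sources of exponential type lies in $\operatorname{span}(b_i)_{i\in I}$. There is no tie, so every vector in this sum lies in the span. The span is therefore $N_1^\perp$.

Thus the minimizers lie in finitely many translates of $N_1$. By convexity they form a single translate $\Lambda_1$. Since $H$ is convex and piecewise linear,

$$H(\sigma)\ge\min_\Lambda H+c\operatorname{dist}(\sigma,\Lambda_1),\qquad\sigma\in\Lambda .$$

For $s_1\in t\Lambda_1$ and $y\in N\cap N_1^\perp$, this gives $R_t(s_1+y)\le e^{-c|y|}(1+|y|)^CR_t(s_1)$. By (6),

$$\|R_t\|^2\le C\int_{t\Lambda_1}R_t^2 .$$

Only factors of polynomial type vary on $t\Lambda_1$, and their linear forms $b_k|_{N_1}$ span the dual of $N_1$. Given $s\in t\Lambda_1$, choose a basis $B$ among these forms greedily, in order of increasing $|\ell_k(s,t)|$. Let $\sigma_B\in\Lambda_1$ solve $\ell_j(\sigma_B,1)=0$ for $j\in B$.

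Each other form $b_k|_{N_1}$ of polynomial type is a combination of basis forms with $|\ell_j(s,t)|\le|\ell_k(s,t)|$. Hence $|\ell_k(t\sigma_B,t)|\le C|\ell_k(s,t)|$, and

$$R_t(s)\le CR_t(t\sigma_B)\prod_{j\in B}(1+|\ell_j(s,t)|)^{-\beta_j}.$$

Since $\beta_j>1/2$, squaring and integrating yields $\|R_t\|\le C\max_BR_t(t\sigma_B)$.

The omitted factor $\prod_{b_k=0}\varphi_k(\gamma_kt)$ is nonzero for arbitrarily large $t$, by regularity. Choose such values $t_n\to\infty$, and a fixed $\sigma_*\in\Lambda$, with $R_{t_n}(t_n\sigma_*)\ge c\|R_{t_n}\|$. By (5), (8) and the claim about (7), a subsequence of

$$F_{t_n}(t_n\sigma_*+\cdot)/\|F_{t_n}\|$$

converges locally uniformly to a nonzero function. It also converges weakly in $L^2$, being bounded there.

Use the convention $\hat u(s)=\int e^{\mathrm is\cdot x}u(x)\,dx$. Let $u_n$ and $\tilde u_n$ be the inverse transforms of $F_{t_n}$ and $\tilde F_{t_n}$, scaled to have norm one. We have shown that

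$$e^{\mathrm it_n\sigma_*\cdot x}u_n\rightharpoonup w\ne0\quad\text{in }L^2. \tag{9}$$

**Step 3: transport of the peak.** The function $u_n$ is a nonzero multiple of the density of $\mathbb E[e^{\mathrm it_nE};X\in dx]$. Replacing $E$ by $E+g(X)$ multiplies this density by $e^{\mathrm it_ng}$. Therefore $\tilde u_n=\zeta_ne^{\mathrm it_ng}u_n$ with $|\zeta_n|=1$.

For $\chi\in L^2$, put

$$\psi_n(x)=\zeta_n\chi(x)e^{\mathrm it_n(g(x)-\sigma_*\cdot x)},\qquad \sigma(x)=\sigma_*-\nabla g(x).$$

By (9), for every fixed $y$,

$$\langle e^{\mathrm iy\cdot x}\tilde u_n,\psi_n\rangle\to\langle e^{\mathrm iy\cdot x}w,\chi\rangle. \tag{10}$$

Plancherel's theorem, continuity of translation in $L^2$ and dominated convergence give

$$(2\pi)^{-d}\!\int e^{\mathrm iy\cdot s/t_n}|\hat\psi_n(s)|^2ds=\int\psi_n(x-y/t_n)\overline{\psi_n(x)}\,dx\to\int e^{\mathrm iy\cdot\sigma(x)}|\chi(x)|^2dx.$$

By Lévy's continuity theorem, if $\chi$ is supported in a compact set $D$ and $U$ is an open neighborhood of $\sigma(D)$, then

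$$\int_{s\notin t_nU}|\hat\psi_n|^2\to0. \tag{11}$$

Suppose $\sigma(D)$ is disjoint from $\tilde\Lambda$. Then Step 1 and (11) give $\langle\tilde u_n,\psi_n\rangle\to0$, so $w=0$ almost everywhere on $D$ by (10). Consequently $\sigma(x)\in\tilde\Lambda$ for almost every $x$ with $w(x)\ne0$.

**Step 4: a regular mixture cannot spread the peak.** Suppose $g$ is not affine. Then $\sigma$ is a nonconstant analytic map, so each of its level sets is null.

Partition $\tilde\Lambda$ into finitely many cells according to the signs $+,-,0$ of the functions $\tilde\ell_k(\cdot,1)$. By Step 3, there is a compact $D$ with $\|w\|_{L^2(D)}>0$ such that $\sigma(D)$ lies in one cell, and this cell is not a point. Let $v\ne0$ be the difference of two of its points.

We have $\tilde b_k\cdot v=0$ whenever source $k$ is of Gaussian type or $\tilde\ell_k(\cdot,1)$ vanishes on the cell. These factors of $\tilde F_t$ are invariant under translation along $v$. Every other $\tilde\ell_k(\cdot,1)$ has a fixed sign $\epsilon_k$ and is bounded away from zero on a neighborhood $U$ of $\sigma(D)$.

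Fix $\eta>0$. Simultaneous Diophantine approximation gives arbitrarily large $\rho$ such that $|e^{\mathrm i\mu\rho\tilde b_k\cdot v}-1|\le\eta$ for every $k$ and every frequency $\mu$ of $\tilde P_k$. Put

$$\theta=\exp\Big(-\rho\sum_k\epsilon_k\tilde\lambda_k\,\tilde b_k\cdot v\Big),$$

where the sum is over the $k$ with $\tilde b_k\cdot v\ne0$. Definition 2.1 gives, uniformly for $s\in tU$ as $t\to\infty$,

$$|\tilde F_t(s+\rho v)-\theta\tilde F_t(s)|\le(C\eta+o(1))\,\theta\,\tilde R_t(s).$$

The constant $C$ does not depend on $\rho$ or $\eta$. Pair the difference on the left with $\hat\psi_n$, for $\chi$ supported in $D$. Step 1, (10) and (11) yield $|\langle(e^{\mathrm i\rho v\cdot x}-\theta)w,\chi\rangle|\le C\eta\theta\|\chi\|$. Thus

$$\|(e^{\mathrm i\rho v\cdot x}-\theta)w\|_{L^2(D)}^2\le C^2\eta^2\theta^2 .$$

For large $\rho$, the Riemann–Lebesgue lemma bounds the left side below by

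$$(1-\theta+\theta^2)\|w\|^2_{L^2(D)}\ge\tfrac34\theta^2\|w\|^2_{L^2(D)}.$$

Since $\eta$ is arbitrary, $\|w\|_{L^2(D)}=0$, a contradiction. ∎

### B.2. Proof of Theorem 3.2

Assume $p\ge2$, as the case $p=1$ is trivial.

**Step 1: the density of $\varepsilon$ is smooth outside finitely many hyperplanes.** Split each source density into two parts. One is supported within $\delta$ of its singular points, and the other is smooth with integrable derivatives. The law of $\varepsilon$ becomes a finite sum of convolutions of these parts, placed on the lines $\mathbb Ra_k$.

If the directions carrying smooth parts span $\mathbb R^p$, the corresponding term is smooth. Otherwise the term is supported within $O(\delta)$ of a finite union of proper affine subspaces that does not depend on $\delta$. Let $\delta\to0$.

**Step 2: the competitor has a singular hyperplane for each coordinate.** Fix $j$. Let $\beta$ be the sum of the $\tilde\beta_k$ over the sources that enter $\tilde\varepsilon_j$. Let $\nu$ be the law of $\sum\tilde a_k\tilde S_k$ over the remaining sources. It has a density on the hyperplane $\{x_j=0\}$.

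Along a sequence $\omega\to\infty$, the functions $\xi\mapsto\omega^\beta\varphi_{\tilde\varepsilon}(\omega e_j+\xi)$ converge pointwise to $\hat\nu$ times a nonzero trigonometric polynomial. They are bounded by a fixed polynomial in $|\xi|$. So the density of $\tilde\varepsilon$, multiplied by $\omega^\beta e^{\mathrm i\omega x_j}$, converges as a distribution to a nonzero finite combination of translates of $\nu$.

This limit vanishes on every open set where the density is smooth. The singular support of $\tilde\varepsilon$ therefore has positive $(p-1)$-dimensional measure in some hyperplane $\{x_j=c_j\}$.

**Step 3: matching hypersurfaces.** Let $\mathcal W=\operatorname{span}(\Psi_1,\dots,\Psi_p)$. The analytic diffeomorphism $\Psi\circ\tilde\Psi^{-1}$ carries one singular support to the other. By Steps 1 and 2, it maps a positive-measure part of $\{x_j=c_j\}$ into a hyperplane. By analyticity, it maps all of $\{x_j=c_j\}$ into that hyperplane. The image is both open and closed there, so it is the whole hyperplane. Hence

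$$Z_j=\{v:\tilde\Psi_j(v)=c_j\}$$

is a level set of some nonzero $w_j\in\mathcal W$.

**Step 4: induction.** Each nonzero element of $\mathcal W$ is a nonzero multiple of some $v_m$ plus a function of the predecessors of $m$ in the true order. Call $m$ its *leading index*.

Number the variables in the competitor's order, and suppose $\tilde\Psi_1,\dots,\tilde\Psi_{j-1}\in\mathcal W$. The set $Z_j$ is invariant under changes of $v_{>j}$. It is also the graph obtained by solving a level equation of $w_j$ for its leading variable. Hence $w_j$ depends only on $v_{\le j}$. It does depend on $v_j$, since $Z_j$ is a graph in that coordinate.

The functions $\tilde\Psi_1,\dots,\tilde\Psi_{j-1},w_j$ are therefore linearly independent. Gaussian elimination gives a basis of their span with distinct leading indices, necessarily $1,\dots,j$. The Jacobian of this basis with respect to $v_{\le j}$ is triangular in the true order, with constant nonzero diagonal.

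So $(\tilde\Psi_{<j},w_j)$ has a constant nonzero Jacobian determinant $\gamma$. This determinant equals $\partial w_j/\partial v_j$. It follows that $w_j-\gamma\tilde\Psi_j$ depends only on $v_{<j}$. It is constant on $Z_j$, hence constant everywhere, and it vanishes at zero. Thus $\tilde\Psi_j\in\mathcal W$.

Induction gives $\tilde\Psi=\mathbf M\Psi$. The matrix is invertible because both maps are bijections. ∎

### B.3. Proof of Theorem 3.3

The map $\Theta=\tilde\Psi\circ\Psi^{-1}$ is bi-Lipschitz, preserves volume and fixes zero. Define

$$\Delta_K(\Theta)=\max_i\ \sup\ \big|(\Theta(x+\tau e_i)-\Theta(x))\wedge(\Theta(y+\tau'e_i)-\Theta(y))\big|,$$

where the supremum is over $|x|,|y|,|\tau|,|\tau'|\le K$.

Suppose $\Delta_K(\Theta)=0$ for all $K$. Then all increments of $\Theta$ along $e_i$ are multiples of one vector $d_i$. By surjectivity the $d_i$ form a basis, so $\Theta(x)=\sum_ih_i(x_i)d_i$. Preservation of the volumes of boxes forces each $h_i$ to be linear, and (4) follows.

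Let $\mathcal B_K$ be the set of tuples of source laws, with or without densities, for which there exist:

- loadings bounded by $K$, and
- a $K$-bi-Lipschitz map $\Theta$ fixing zero, such that $\Delta_K(\Theta)\ge1/K$ and $\Theta(\varepsilon)$ is a linear mixture of at most $K$ sources.

Every tuple for which (4) can fail lies in some $\mathcal B_K$. By Arzelà–Ascoli and Lemma A.3, each $\mathcal B_K$ is weakly closed. It remains to show that the density tuples outside $\mathcal B_K$ are dense in $L^1$.

Start from any tuple of densities, and move mass less than $\eta$ from each to atoms. Give each latent source one atom, at zero. Give each observed source $i$ atoms on a finite $\delta$-dense subset $Z$ of $[-2K,2K]$. Choose their weights $w_{i,z}$ algebraically independent over $\mathbb Q$.

We claim that this tuple is outside $\mathcal B_K$ when $\delta$ is small in terms of $K$ and $p$. Granting the claim, replace the atoms by narrow densities. By weak closedness the result is still outside $\mathcal B_K$, and each density has moved by at most $2\eta$ in $L^1$.

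To prove the claim, let $\Theta$ be $K$-bi-Lipschitz, with $\Theta(\varepsilon)$ a linear mixture. The atomic part of a convolution is the convolution of the atomic parts. Up to a positive factor, the atomic part of $\Theta(\varepsilon)$ is therefore

$$P=\sum_{z\in Z^p}\Big(\prod_iw_{i,z_i}\Big)\delta_{\Theta(z)}.$$

For the same reason, $P$ is a convolution of finitely supported measures $\nu_k$, each carried by a line.

Let $\Gamma\subset\mathbb R^p$ be the free abelian group generated by all these supports. Under convolution, $\mathbb C[\Gamma]$ and $\mathbb Q[w][\Gamma]$ are Laurent polynomial rings, and have unique factorization. Every irreducible factor of $P$ over $\mathbb C$ divides some $\nu_k$. It is thus carried by a line, because convex hulls of supports add under convolution.

Now take an irreducible factor of $P$ in $\mathbb Q[w][\Gamma]$. Unless its support is a point, it is irreducible over $\mathbb Q(w)$ by Gauss's lemma. Its absolutely irreducible factors are then Galois conjugate, so their supports agree up to translation. Hence it too is carried by a line.

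For fixed $i$, the polynomial $P$ has total degree one in $(w_{i,z})_{z\in Z}$. So $P=P_i*P'$, where $P_i$ is irreducible and $P'$ does not involve these variables. Given $z\in Z^p$, specialize each family $w_{j,\cdot}$ to the indicator of $z_j$. Then $P$ becomes $\delta_{\Theta(z)}$, so both factors become multiples of point masses. The point belonging to $P'$ does not depend on $z_i$. The point belonging to $P_i$ lies on a fixed line.

Thus all increments of $\Theta$ along $e_i$ within the grid $Z^p$ are parallel. The Lipschitz bound gives $\Delta_K(\Theta)\le C(K,p)\,\delta$, which is less than $1/K$ for small $\delta$. This proves the claim. ∎

### B.4. Proofs of Section 3.2

Fix a causal order. Discard the null set of loadings that have a zero on an edge of $\mathcal G$, proportional columns or, in the class of Theorem 3.1, a tie.

For now, let $\pi(j)$ be either $j$ or any latent node whose first child is $j$. Define $\mathbf R_\pi$ as before, and put $\mathbf M=\mathbf R_\pi^{-1}$. When $\pi(j)$ is latent, draw a *$\pi$-edge* from $j$ to each other child $i$ of $\pi(j)$, with weight $a_{i\pi(j)}/a_{j\pi(j)}$. To each $h\in\mathcal L$ attach a vector $a_h'$, equal to $\mathbf Me_j$ if $h=\pi(j)$ and to $\mathbf Ma_h$ otherwise.

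**Lemma B.2.** *For fixed mechanisms and almost every $\mathbf A$, the following hold.*

*(a) The function $\sum_kM_{ik}\Psi_k$ depends on $v_m$ if and only if there is a $\pi$-path, possibly trivial, from $\operatorname{ch}(m)\cup\{m\}$ to $i$. The same holds for $\sum_{k\ne i}M_{ik}\Psi_k$ with paths of positive length.*

*(b) The support of $a_h'$ is the set of nodes reachable from $\operatorname{ch}(h)$ by possibly trivial $\pi$-paths.*

*Proof.* The entry $M_{ik}$ is the sum, over $\pi$-paths from $k$ to $i$, of the products of the negated weights. The weights are free parameters. For fixed $i$, the nonzero entries $M_{ik}$ have disjoint sets of monomials, so they are linearly independent polynomials.

The vectors $\mu$ for which $\mu\cdot\Psi$ does not depend on $v_m$ form a linear space. It contains $e_k$ exactly when $k\notin\operatorname{ch}(m)\cup\{m\}$. If there is no path as in (a), every nonzero term of the sum is free of $v_m$. If such a path starts at $k$, take a linear functional that vanishes on this space but not on $e_k$. Applied to the coefficient vector of the sum, it gives a nonzero polynomial in the weights. This proves (a).

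Part (b) follows from the path formula, since $\mathbf M$ does not involve $a_h$ when $h\notin\pi(\mathcal O)$. ∎

*Proof of Theorem 3.5.* Take a competitor. By Section 3.1, $\tilde\Psi=\mathbf M\Psi$. Put $\mathbf R=\mathbf M^{-1}$. By Lemma A.1, $\mathbf R$ maps the competitor's set of source lines onto the true one. In particular, $\mathbf Re_j$ is proportional to some $a_{\pi(j)}$.

*Unknown graph.* The variables affected by source $k$ are the coordinates of $\Psi^{-1}$ that vary in the direction $a_k$. Since $\tilde\Psi^{-1}=\Psi^{-1}\circ\mathbf R$, corresponding sources affect the same variables. By faithfulness, both models have the same family of sets $\operatorname{de}_o(k)$.

In each model, $\operatorname{de}_o(j)$ is the smallest member of this family that contains $j$. So the ancestral relations agree, and $\operatorname{de}_o(\pi(j))=\operatorname{de}_o(j)$. The two models share a causal order, which makes $\mathbf R$ unit triangular. Hence $\mathbf R=\mathbf R_\pi$ for a selection $\pi$.

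*Known graph.* The matrix $\mathbf R$ is unit triangular. So $\pi(j)$ is $j$ or a latent node with first child $j$, and $\mathbf R=\mathbf R_\pi$. Consider a $\pi$-edge from $j$ to $i$. By Lemma B.2(a), $\tilde\Psi_i$ depends on $v_j$ and on every observed parent of $j$. All of these must be parents of $i$.

The competitor's latent columns are the $a_h'$, up to scale and order. Together they have at most $\sum_h|\operatorname{ch}(h)|$ nonzero entries. By Lemma B.2(b), each set $\operatorname{ch}(h)$ is therefore closed under $\pi$-edges. So every latent parent of $j$ is also a parent of $i$, and $\pi$ is a selection.

*Converse.* Let $\pi$ be a selection. Then $\mathbf M\Psi$ is the residual map of an acyclic model in the same class, with errors $\sum_k\mathbf Ma_kS_k$. The noise of node $j$ is a multiple of $S_{\pi(j)}$, and the latent columns are the $a_h'$.

With a known graph, the relation $\operatorname{pa}(j)\cup\{j\}\subseteq\operatorname{pa}(i)$ is transitive, so it holds along $\pi$-paths. By Lemma B.2, the new model uses only edges of $\mathcal G$.

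With an unknown graph, $\pi$-edges point to descendants in $\mathcal G$. Thus no source gains an observed descendant. Each source still affects the same variables, so the new model is faithful. ∎

*Proof of Theorem 3.6.* For the competitor given by $\pi$, formula (3) becomes

$$\Psi^{-1}\big(\Psi(V)+(x-V_j)\mathbf R_\pi e_j\big).$$

The vector $\mathbf R_\pi e_j-e_j$ is supported on nodes $k$ with $j\Rightarrow k$. The $i$th coordinate of $\Psi^{-1}$ depends only on the coordinates $k$ with $i\in\operatorname{de}_o(k)$. This proves sufficiency, even at the level of individual counterfactuals.

If the condition fails, choose $\pi(j)$ to witness the failure. Take linear mechanisms with positive coefficients, and any positive loadings. This model is faithful. The slope of $V_i$ in $x$ is strictly larger in the competitor, so identification fails on an open set of loadings. ∎

*Proof of Theorem 3.7.* For the competitor given by $\pi$,

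$$f_i-\tilde f_i=\sum_{k\ne i}M_{ik}\Psi_k .$$

The direct effects of $j$ on $i$ agree exactly when this function does not depend on $v_j$. By Lemma B.2(a), this means that no $\pi$-path of positive length leads from $\operatorname{ch}(j)\cup\{j\}$ to $i$.

Every $\pi$-path lies in the exchange graph. Conversely, a path in the exchange graph visits each node at most once, so some selection realizes all its edges. Theorem 3.5 completes the proof. ∎
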